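\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{example}{Example}

\newcommand{\dn}[1]{^{\downarrow #1}}
\newcommand{\up}{^{\uparrow}}
\newcommand{\ind}{\mathrel{\bot}}

\title{On the Uniqueness of Closed Semigraphoid Independence
Compatible with Dempster's Rule and with Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper derives the definition of conditional independence in
Dempster-Shafer theory from axioms. A notion of independence is assumed to be
defined for all proper belief functions on finite frames, to depend only on the
marginal of the variables concerned, to obey the semigraphoid axioms, and to
make $X$ and $Y$ independent given $Z$ in every Dempster combination of a proper
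belief function on $XZ$ with one on $YZ$. It is proved that exactly three such
notions are closed under limits: Shenoy's notion, a notion that inspects only
the shape of the focal sets, and the trivial notion. Only Shenoy's agrees with
probability theory. Without closedness, every such notion still contains a dense
part of Shenoy's, and it is contained in Shenoy's if it agrees with probability.
It follows that factors with negative masses cannot be avoided. It also follows
that no such notion agreeing with probability is consistent with
marginalization, or satisfies the intersection axiom whenever all singletons
have positive commonality.
\end{abstract}

\section{Introduction}

Conditional independence allows us to reason about relevance without computing
numbers. The rules of this reasoning are the semigraphoid axioms of Dawid
\cite{Dawid} and of Pearl and Paz \cite{PearlPaz}. In probability theory there
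is no dispute about the relation to which they are applied. In the
Dempster-Shafer theory of belief functions (DST) \cite{Shafer} there are several
competing definitions.

Cano et al.\ \cite{Cano} build joint belief functions from conditionals with
non-negative masses, but many belief functions have no such conditionals. Shenoy
\cite{Shenoy} defines independence by factorization of the commonality function,
at the price of factors with negative masses. Studen\'y objected that two
belief functions with a common marginal need not have a joint extension that is
independent in this sense (see \cite{BSM,JV}). Jirou\v{s}ek and Vejnarov\'a
\cite{JV} gave another definition, which meets this objection but is not based
on Dempster's rule.

K{\l}opotek \cite{Klopotek} compared the first two approaches and expressed
Shenoy's independence by means of \emph{anticonditionals}. He pointed to a gap
between the factorizations used for propagation of uncertainty
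\cite{ShenoyShafer} and those known to have graphoidal properties, and asked
whether the latter class can be widened. We take up this question in its general
form. \emph{Which notions of independence obey the semigraphoid axioms and
recognize every factorization by Dempster's rule into proper belief functions?}

We call such notions admissible. They are required to be defined for all proper
belief functions on finite frames, and to decide each statement from the marginal
of the variables occurring in it. We prove the following.
\begin{itemize}
\item Every admissible notion contains a relatively open and dense part of
Shenoy's notion (Theorems \ref{t:rich} and \ref{t:dense}).
\item An admissible notion that accepts even one statement rejected by Shenoy's
must declare two correlated coins independent (Theorem \ref{t:upper}).
\item Exactly three admissible notions are closed under limits, and Shenoy's is
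the only one of them that agrees with probability (Theorem \ref{t:main}).
\end{itemize}
The axioms mention neither division nor negative masses, and they do not say
that independence implies any factorization.

The papers cited above propose a definition and then examine its properties.
The closest earlier justification of Shenoy's notion that we know is by
Ben Yaghlane et al.\ \cite{BSM}, who relate it to a particular form of
irrelevance preserved by Dempster's rule. We know of no earlier classification of
the admissible notions. In model theory there is an axiomatic
characterization of an independence relation \cite{HH}, but it assumes that
independent extensions exist, which here turns out to be impossible.

Section 2 gives the definitions and the axioms. Section 3 deals with proper
factorizations, and section 4 with Shenoy's notion and its rivals. The theorems
are proved in section 5. Section 6 draws consequences, among them a
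counterexample to the intersection theorem of \cite{Klopotek}.

\section{Basic Definitions of DST}

Every variable has a finite non-empty frame, and infinitely many variables are
available with any given frame. The letters $X,Y,Z,W$ denote pairwise disjoint
finite sets of variables, possibly empty, and $XY$ denotes a union. The frame
$\Xi_s$ of a set $s$ of variables is the product of the frames of its members,
and $\Xi_\emptyset$ is one point. We write $A\dn{t}$ for the projection of
$A\subseteq\Xi_s$ onto $t\subseteq s$, and $B\up$ for the cylinder over $B$ in a
larger frame.

\begin{df}
A \emph{valuation} on $s$ is a real function on the non-empty subsets of
$\Xi_s$. For $B\subseteq \Xi_s$ let $[B]$ be the valuation with $[B](A)=1$ if
$A\subseteq B$ and $[B](A)=0$ otherwise, so that $[\emptyset]=0$ and $[\Xi_s]=1$.
By M\"obius inversion every valuation has a unique expansion
\[ f=\sum_{B\neq\emptyset} m_f(B)\,[B]. \]
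The numbers $m_f(B)$ are its \emph{masses}, their sum is denoted by $\tau(f)$,
and $B$ is \emph{focal} if $m_f(B)\ne0$. The valuation is \emph{proper} if no
mass is negative. A \emph{belief function} is a proper valuation $Q$ with
$\tau(Q)=1$.
\end{df}

Thus belief functions are always proper, and we identify them with their
commonality functions. If $\Gamma$ is a random focal set drawn according to the
masses, then $Q(A)=\Pr(A\subseteq\Gamma)$. A belief function is
\emph{probabilistic} if all its focal sets are singletons, \emph{vacuous} if it
equals $1$, and \emph{positive} if the whole frame is focal. Following
\cite{Klopotek}, it is \emph{diverse} if it is non-zero at every singleton.

A valuation $f$ on $s$ is also regarded as a valuation on any larger set of
variables, with values $f(A\dn{s})$. This is the vacuous extension, and it sends
$[B]$ to $[B\up]$. Since $[B][B']=[B\cap B']$, the pointwise product is
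Dempster's rule without normalization, and a product of proper valuations is
proper. Marginalization is the linear map given by $[B]\dn{t}=[B\dn{t}]$. For $f$
on $t$ and $g$ on $s$ we have the rule of local computation \cite{ShenoyShafer}
\begin{equation}\label{e:local}
(fg)\dn{t}=f\cdot g\dn{s\cap t},
\end{equation}
as is seen by taking $f=[B]$ and $g=[B']$. For $t\subseteq s$ we also have
\begin{equation}\label{e:marg}
g\dn{t}(T)=\sum_{A:\ A\dn{t}=T}(-1)^{|A|-|T|}g(A).
\end{equation}
Indeed, for $g=[B]$ the sum is a product over the points of $T$. A factor is $1$
if the fibre of $B$ over that point is non-empty, and $0$ otherwise. The case
$t=\emptyset$ of (\ref{e:marg}) gives $\tau(g)$.

For $S\subseteq\Xi_{XZ}$ and $T\subseteq\Xi_{YZ}$ put $S\bowtie T=S\up\cap T\up$.
A non-empty set $A$ of this form is called a \emph{join} for $(X,Y\mid Z)$.
Equivalently, $A=A\dn{XZ}\bowtie A\dn{YZ}$. If $f$ is a valuation on $XZ$ and $g$
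one on $YZ$, then all focal sets of $fg$ are joins.

\begin{df}
A \emph{notion of independence} specifies, for all $X,Y,Z$, a set of belief
functions on $XYZ$ in which the statement $X\ind Y\mid Z$ is said to hold. The
statement holds in a belief function on more variables if it holds in the
marginal on $XYZ$. An empty condition $Z$ is omitted. We consider four axioms.
\begin{description}
\item[(A1) Semigraphoid.] In every belief function:
\begin{itemize}
\item $X\ind Y\mid Z$ implies $Y\ind X\mid Z$ (symmetry);
\item $X\ind YW\mid Z$ implies $X\ind Y\mid Z$ (decomposition);
\item $X\ind YW\mid Z$ implies $X\ind Y\mid ZW$ (weak union);
\item $X\ind Y\mid Z$ and $X\ind W\mid YZ$ imply $X\ind YW\mid Z$ (contraction).
\end{itemize}
\item[(A2) Compatibility with Dempster's rule.] If $Q=fg$ with $f$ proper on
$XZ$ and $g$ proper on $YZ$, then $X\ind Y\mid Z$ holds in $Q$.
\item[(A3) Agreement with probability.] If $U\ind V$ holds in a probabilistic
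belief function on two binary variables, then $U$ and $V$ are stochastically
independent.
\item[(A4) Closedness.] For fixed $X,Y,Z$, the set of belief functions on $XYZ$
in which $X\ind Y\mid Z$ holds is closed under limits.
\end{description}
A notion satisfying (A1) and (A2) is \emph{admissible}.
\end{df}

By contraction and decomposition, $X\ind Y\mid ZW$ and $X\ind W\mid Z$ imply
$X\ind Y\mid Z$. We call this step \emph{elimination} of $W$.

\section{Cano Conditionals and Proper Factorizations}

A \emph{Cano conditional} for $W$ given $Z$ is a belief function $c$ on $ZW$ with
$c\dn{Z}=1$ \cite{Cano}. Its focal sets are \emph{total}, that is, they project
onto the whole of $\Xi_Z$. Examples are a belief function on $W$ alone, and $[R]$
for a total relation $R$, such as the graph of a function. By (\ref{e:local}),
multiplying by $c$ adds the new variables $W$ without changing the marginal of
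the old ones.

The factorizations in (A2), which we call \emph{proper}, include those built
from Cano conditionals. They describe two independent bodies of evidence, one
about $XZ$ and one about $YZ$. According to a remark attributed to Studen\'y in
\cite{Klopotek}, a belief function can factorize without factorizing properly.
We need an example in which the lack of proper factors survives perturbation.

\begin{example}\label{x:improper}
Let $\Xi_X=\Xi_Y=\{0,1\}$, $\Xi_Z=\{a,b,c\}$, and
\[ S=\{(0,a),(1,a),(0,b)\}\subseteq\Xi_{XZ},\qquad
   T=\{(0,a),(1,a),(0,c)\}\subseteq\Xi_{YZ}. \]
Let $Q=\frac13(1+[S]+[T])$. Since $[S][T]=[Z=a]$, we have
\[ Q=\tfrac13\,(1+[S])\,(1+[T])\,\bigl(1-\tfrac14[Z=a]\bigr), \]
which is a product of a valuation on $XZ$ and one on $YZ$.

Suppose that $Q=fg$ is a proper factorization. As $Q$ is positive, the whole
frames are focal for $f$ and $g$. So the cylinder over any focal set of $f$ or
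$g$ is focal for $Q$. The only other possible focal set of $f$ is therefore $S$,
and that of $g$ is $T$. Both must occur. But then $S\bowtie T$ is focal for $Q$,
which is false.

No belief function close enough to $Q$ has a proper factorization either.
Otherwise let $Q_n=f_ng_n\to Q$ with proper factors, scaled so that
$f_n(\Xi_{XZ})=1$. A proper valuation is smallest at the whole frame, so
$f_n\ge1$ and $g_n\ge Q_n(\Xi_{XYZ})\to\frac13$. As $f_ng_n\le1$, both sequences
are bounded, and a subsequence converges to a proper factorization of $Q$.
\end{example}

\section{Shenoy's Notion of Independence and Its Rivals}

In \emph{Shenoy's notion} \cite{Shenoy}, $X\ind Y\mid Z$ holds in a belief
function $Q$ on $XYZ$ if $Q=fg$ for valuations $f$ on $XZ$ and $g$ on $YZ$, which
need not be proper. For any proper valuation $Q$ on $XYZ$ put
\[ k=\frac{Q\dn{XZ}}{Q\dn{Z}},\qquad D_Q=Q-k\,Q\dn{YZ}, \]
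with $0/0=0$. Note that $0\le Q\le Q\dn{XZ}\le Q\dn{Z}$ pointwise, and likewise
for $YZ$. The valuation $k$ is, up to normalization, an anticonditional in the
sense of \cite{Klopotek}. We call $D_Q$ the \emph{defect}. It is symmetric in $X$
and $Y$. The next lemma is known \cite{Shenoy,Klopotek,BSM}, and we include its
short proof.

\begin{lemma}\label{l:shenoy}
For a belief function $Q$ on $XYZ$ the following are equivalent:
{\rm(a)} $X\ind Y\mid Z$ in Shenoy's sense;
{\rm(b)} $Q\,Q\dn{Z}=Q\dn{XZ}Q\dn{YZ}$;
{\rm(c)} $D_Q=0$.
Shenoy's notion satisfies {\rm(A1)--(A4)}.
\end{lemma}

\begin{proof}
If $Q=fg$, then $Q\dn{XZ}=fg\dn{Z}$, $Q\dn{YZ}=f\dn{Z}g$ and
$Q\dn{Z}=f\dn{Z}g\dn{Z}$ by (\ref{e:local}), which gives (b). Condition (b)
implies (c) because $Q$ vanishes wherever $Q\dn{Z}$ does, and (c) implies (a).

Axiom (A2) is clear, and (A3) and (A4) follow from (b). Symmetry and weak union
are immediate from (a), and decomposition follows from (\ref{e:local}). Under the
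premises of contraction, (c) gives $Q\dn{XYZ}=kQ\dn{YZ}$ and
$Q\dn{XYZW}=lQ\dn{XYZ}$, with $k$ on $XZ$ and $l$ on $YZW$. Hence
$Q\dn{XYZW}=k\cdot(lQ\dn{YZ})$.
\end{proof}

By (c) the factors can be chosen with values in $[0,1]$, as in \cite{Shenoy}.

In the \emph{join notion}, $X\ind Y\mid Z$ holds if every focal set is a join.
This is the multivalued dependency of database theory \cite{Fagin}, imposed on
each focal set. In the \emph{trivial notion} every statement holds. Both notions
satisfy (A2) and (A4). They also satisfy (A1). For the join notion this follows
from Lemma \ref{l:shenoy}, since $A$ is a join exactly when Shenoy's statement
holds in $[A]$, and the focal sets of a marginal are the projections of the focal
sets. Both violate (A3), because singletons are joins. Shenoy's notion is
strictly contained in the join notion, which is strictly contained in the trivial
one.

The notion of Jirou\v{s}ek and Vejnarov\'a \cite{JV} requires all focal sets to
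be joins, and imposes equation (b) at every join on masses instead of
commonalities. It is a semigraphoid \cite{JV}, and it satisfies (A3) and (A4). It
is also \emph{consistent with marginalization}: any belief functions on $XZ$ and
on $YZ$ with the same marginal on $Z$ are the marginals of a belief function in
which $X\ind Y\mid Z$ holds. The following example illustrates Studen\'y's
observation that Shenoy's notion lacks this property.

\begin{example}\label{x:marg}
Consider the belief function
\begin{center}
\begin{tabular}{l|r}
Focal set in $\Xi_X\times\Xi_Y\times\Xi_Z$ & mass\\ \hline
$\{(0,0,a)\}$ & $1/2$\\
$\{(1,1,a),(1,1,b)\}$ & $1/2$
\end{tabular}
\end{center}
No other belief function has the same marginals on $XZ$ and $YZ$. Its defect at
$\{(0,0,a)\}$ is $\frac12-\frac14\neq0$.
\end{example}

\section{Main Result}

Throughout this section $\ind$ is an admissible notion. Axioms (A3) and (A4) are
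used only where they are named.

\subsection{Operations that preserve independence}

\begin{lemma}[Attachment]\label{l:attach}
Let $X\ind Y\mid Z$ hold in $Q=Fh$, where $F$ is proper on $XYZ$ and $h$ is
proper on $YZ$. Let $h'$ be proper on $YZW$ with $(h')\dn{YZ}=h$. Then $Fh'$ is a
belief function with marginal $Q$, and $X\ind YW\mid Z$ holds in it.
\end{lemma}

\begin{proof}
The marginal is given by (\ref{e:local}). Axiom (A2) yields $X\ind W\mid YZ$, and
contraction finishes the proof.
\end{proof}

With $h=1$, the lemma lets us \emph{attach} new variables to the right side of a
statement by any Cano conditional given that side and the condition. In
particular we may attach functions of these variables. By symmetry the same holds
on the left. Attached variables can be moved to the condition by weak union, and
old variables can be dropped from either side by decomposition.

\begin{lemma}[Copies and products]\label{l:prod}
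{\rm(a)} A statement remains true when $X,Y,Z$ are replaced by other sets of
variables and the belief function is transported along bijections of the three
frames.

{\rm(b)} Let $X_i\ind Y_i\mid Z_i$ hold in $Q_i$ for $i=1,2$, on disjoint sets of
variables. Then $X_1X_2\ind Y_1Y_2\mid Z_1Z_2$ holds in $Q_1Q_2$.
\end{lemma}

\begin{proof}
(a) It suffices to treat fresh variables, as the replacement can be made twice.
To replace $X$ or $Y$, attach a copy and drop the original. To replace $Z$,
attach a copy $Z'$ and obtain $X\ind Y\mid ZZ'$. By (A2) we have $X\ind Z\mid Z'$,
the second factor being given by the graph of the bijection. Eliminate $Z$.

(b) Attachment gives $X_1\ind Y_1X_2Y_2Z_2\mid Z_1$ and
$X_2\ind Y_2X_1Y_1Z_1\mid Z_2$. Hence $X_1\ind Y_1Y_2\mid Z_1Z_2$ and
$X_2\ind Y_1Y_2\mid X_1Z_1Z_2$. Apply symmetry and contraction.
\end{proof}

Part (a) will be used without further mention. The next operation creates new
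focal sets, also in the marginal on $Z$, and leaves the defect unchanged.

\begin{lemma}[Mixing]\label{l:mix}
Let $X\ind Y\mid Z$ hold in $Q$, let $h$ be proper on $YZ$, and put
$P=Q+Q\dn{XZ}h$. Then $X\ind Y\mid Z$ holds in $P/\tau(P)$. Moreover $D_P=D_Q$,
and $P\dn{Z}$ has the same zeros as $Q\dn{Z}$.
\end{lemma}

\begin{proof}
The last two claims follow from
\[ P\dn{XZ}=Q\dn{XZ}(1+h\dn{Z}),\quad P\dn{Z}=Q\dn{Z}(1+h\dn{Z}),\quad
   P\dn{YZ}=Q\dn{YZ}+Q\dn{Z}h. \]
For the first claim we may assume that $\theta=\tau(Q\dn{XZ}h)>0$. Place
$Q_0=Q\dn{XZ}h/\theta$ and $Q_1=Q$ on fresh copies $X_0Y_0Z_0$ and $X_1Y_1Z_1$.
By (A2) and Lemma \ref{l:prod}, $X_0X_1\ind Y_0Y_1\mid Z_0Z_1$ holds in $Q_0Q_1$.

Attach an independent probabilistic variable $E$, equal to $0$ with probability
$\theta/(1+\theta)$ and to $1$ otherwise, and move it to the condition. Then
attach $X=X_E$ on the left, and $Y=Y_E$ and $Z=Z_E$ on the right. We obtain
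\[ X\ind Y\mid ZEZ_0Z_1, \]
and the marginal on $XYZ$ is $P/\tau(P)$. It remains to eliminate $Z_0Z_1$ and
$E$.

Draw independent focal sets $C_0$ and $C_1$ from the marginals on $Z_0$ and
$Z_1$. The random total relation
\[ \{(z,e,z_0,z_1):\ z_e=z,\ z_{1-e}\in C_{1-e}\} \]
defines a Cano conditional $c$ for $Z_0Z_1$ given $ZE$. Given $E=e$, the copy
with index $1-e$ is independent of the selected copy. Therefore the marginal on
$XZEZ_0Z_1$ is the marginal on $XZE$ multiplied by $c$. By (A2),
$X\ind Z_0Z_1\mid ZE$, and we eliminate $Z_0Z_1$. The marginal on $XZE$ is
proportional to
\[ Q\dn{XZ}\cdot\bigl([E=1]+h\dn{Z}\,[E=0]\bigr). \]
So $X\ind E\mid Z$ by (A2), and we eliminate $E$.
\end{proof}

When there are enough focal sets, we can attach a coin whose bias is a small
multiple of a valuation with masses of either sign.

\begin{lemma}[Attachment of a coin]\label{l:coin}
Let $X\ind Y\mid Z$ hold in $Q$. Let $\mathcal B$ be a family of non-empty
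subsets of $\Xi_{YZ}$, closed under non-empty intersections. Assume that
$A\cap B\up$ is empty or focal for $Q$ whenever $A$ is focal for $Q$ and
$B\in\mathcal B$. Let $\varphi$ be a linear combination of the $[B]$ with
$B\in\mathcal B$, and let $U$ be a new variable with values $\pm1$. Then for all
small $\varepsilon>0$
\[ \tfrac12\sum_{u=\pm1}Q\,(1+\varepsilon u\varphi)\,[U=u] \]
is a belief function in which $X\ind YU\mid Z$ holds. Its focal sets are the sets
$A\times\{u\}$ with $A$ focal for $Q$ and $u=\pm1$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the span of the $[A]$ with $A$ focal for $Q$, and put
$h=1+\delta\sum_{B\in\mathcal B}[B]$. Multiplication by $h$ maps $\mathcal L$ into
itself, and it is injective because $h\ge1$. Hence $F=Q/h$ lies in $\mathcal L$.
As $F\to Q$ for $\delta\to0$, we can fix $\delta>0$ so that $F$ is proper.

The valuation $h\varphi$ has masses only on $\mathcal B$, where the masses of $h$
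are positive. So $h(1\pm\varepsilon\varphi)$ is proper for small $\varepsilon$.
Apply Lemma \ref{l:attach} with $h'=\frac12\sum_u h(1+\varepsilon u\varphi)[U=u]$.
The focal sets are as stated for small $\varepsilon$, because
$Q\varphi\in\mathcal L$.
\end{proof}

\subsection{The statements that must be accepted}

Call a belief function on $XYZ$ \emph{rich} if every join for $(X,Y\mid Z)$ is
focal.

\begin{theorem}\label{t:rich}
Let $Q$ be rich, and let $X\ind Y\mid Z$ hold in $Q$ in Shenoy's sense. Then it
holds in $Q$ for every admissible notion.
\end{theorem}

\begin{proof}
We keep the anticonditional $k$ fixed and move the other factor in small steps,
starting from a proper factorization.

Since $Q$ is positive, $k\dn{Z}=1$ by (\ref{e:local}). Let $c$ be the Cano
conditional for $Y$ given $Z$ that gives equal mass to all total sets. Put
\[ g_t=(1-t)\,Q\dn{Z}c+t\,Q\dn{YZ},\qquad 0\le t\le1. \]
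Then $kg_0=Q\dn{XZ}c$ and $kg_1=Q$. Every non-empty subset of $\Xi_{XZ}$ is focal
for $Q\dn{XZ}$, so $kg_0$ is a rich belief function. Hence so is every $kg_t$. The
statement $X\ind Y\mid Z$ holds in $kg_0$ by (A2). All differences $g_t-g_{t'}$
lie in the space $\mathcal V$ of valuations $d$ on $YZ$ with $d\dn{Z}=0$. We may
assume that $\mathcal V\neq0$.

Put $h=1+\delta\sum_B[B]$, summing over all non-empty $B\subseteq\Xi_{YZ}$, and
$\tilde g_t=g_t/h$. All focal sets of $k\tilde g_t$ are joins. By compactness we
can fix $\delta>0$ so that, for every $t$, all joins have positive mass in
$k\tilde g_t$. Then all masses of $\tilde g_t=(k\tilde g_t)\dn{YZ}$ are positive.
For non-empty $B\subseteq\Xi_{YZ}$ and total $T\subseteq\Xi_{YZ}$ define
\[ d^{\,t}_{B,T}=[T]\cdot(\tilde g_t[B])\dn{Z}-\tilde g_t[B]\ \in\ \mathcal V. \]

\emph{Step 1. Suppose that the statement holds in $kg_t$, and let
$\lambda_{B,T}\ge0$ have sum at most $\delta$. Then it holds in
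$k\,(g_t+\sum\lambda_{B,T}\,d^{\,t}_{B,T})$.}

Let $Y'$ be a fresh copy of $Y$, and write $T'$ for $T$ regarded as a subset of
$\Xi_{Y'Z}$. The valuation
\[ h'=\Bigl(h-\sum\lambda_{B,T}[B]\Bigr)[Y'=Y]+\sum\lambda_{B,T}[B][T'] \]
is proper, and its marginal on $YZ$ is $h$. Lemma \ref{l:attach} with
$F=k\tilde g_t$, followed by decomposition, gives $X\ind Y'\mid Z$ in
$k\,(\tilde g_th')\dn{Y'Z}$. By (\ref{e:local}), this is the required belief
function with $Y'$ in place of $Y$.

\emph{Step 2. For fixed $t$, a linear functional $\ell$ with
$\ell(d^{\,t}_{B,T})\ge0$ for all $B,T$ vanishes on $\mathcal V$.}

We show by induction on $|C|$ that $\ell([A])$ is the same for all
$A\subseteq\Xi_{YZ}$ with $A\dn{Z}=C$. Take $B=\Xi_Y\times C$. Then
$\tilde g_t[B]=\sum w(A)[A]$, where $A$ runs over the non-empty subsets of $B$ and
all $w(A)$ are positive. Thus
\[ d^{\,t}_{B,T}=\sum_A w(A)\Bigl(\bigl[T\cap(\Xi_Y\times A\dn{Z})\bigr]-[A]\Bigr). \]
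By the induction hypothesis, $\ell$ annihilates the terms with
$A\dn{Z}\ne C$. Choose a total $T$ such that $T\cap B$ attains the minimum $\mu$
of $\ell([A])$ over the sets with projection $C$. Then
\[ 0\le\ell(d^{\,t}_{B,T})=\sum_{A:\ A\dn{Z}=C}w(A)\bigl(\mu-\ell([A])\bigr), \]
so $\ell([A])=\mu$ for all these sets. This completes the induction. It follows
that $\ell(d)$ depends only on $d\dn{Z}$, as claimed.

\emph{Step 3.} Fix an inner product on $\mathcal V$. By Step 2, the continuous
function $\max_{B,T}\langle v,d^{\,t}_{B,T}\rangle$ is positive for all unit
vectors $v\in\mathcal V$ and all $t\in[0,1]$. So it is at least some $\rho>0$. By
the separation theorem, for each $t$ the convex hull of the $d^{\,t}_{B,T}$
contains the ball of radius $\rho$ about $0$ in $\mathcal V$. Step 1 therefore
carries the statement from $kg_t$ to $kg_{t'}$ whenever
$\|g_{t'}-g_t\|\le\delta\rho$. Finitely many steps lead from $t=0$ to $t=1$.
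\end{proof}

Richness is an open condition. We now show that it is also dense among Shenoy's
statements. The transform used in the proof is a version of K{\l}opotek's
$K$-function \cite{KlopotekK}.

\begin{theorem}\label{t:dense}
Every belief function on $XYZ$ in which $X\ind Y\mid Z$ holds in Shenoy's sense is
a limit of rich belief functions with the same property.
\end{theorem}

\begin{proof}
Let $f$ be a valuation on a set of variables containing $Z$. For a non-empty set
$A$ with $A\dn{Z}=C$ put
\begin{equation}\label{e:hat}
\hat f(A)=m_{f[C]}(A)=m_f(A)+\sum_{A'\ne A:\ A'\cap C\up=A}m_f(A').
\end{equation}
The sets $A'$ in the last sum have strictly larger projections onto $Z$. The value
$f(A)$ is the sum of $\hat f$ over the supersets of $A$ with projection $C$. So
$f\mapsto\hat f$ is a linear bijection, and multiplying $f$ by a valuation on $Z$
multiplies $\hat f(A)$ by the value of that valuation at $C$. For $f$ on $XZ$ and
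$g$ on $YZ$, expanding $fg[C]=(f[C])(g[C])$ gives
\begin{equation}\label{e:hatprod}
\widehat{fg}(S\bowtie T)=\hat f(S)\,\hat g(T)\qquad\text{if }S\dn{Z}=T\dn{Z}=C.
\end{equation}

Write $Q=fg$ with $f=k$ and $g=Q\dn{YZ}$. Then $\hat f\ge0$ and $\hat g\ge0$. Put
$e_j=\varepsilon^{3^j}$. Define $f_\varepsilon$ and $g_\varepsilon$ by adding
$e_j$ to $\hat f$ and $\hat g$ at every set whose projection onto $Z$ has $j$
points. The difference $\Delta=f_\varepsilon g_\varepsilon-fg$ has masses only on
joins. For a join $A$ with $|A\dn{Z}|=j$, equation (\ref{e:hatprod}) gives
\[ e_j^2\le\hat\Delta(A)=O(e_j)\qquad(\varepsilon\to0). \]
Downward induction on $j$ in (\ref{e:hat}) shows that $m_\Delta(A)=O(e_j)$. A
second use of (\ref{e:hat}) then gives $m_\Delta(A)\ge e_j^2-O(e_j^3)>0$ for small
$\varepsilon>0$. So $f_\varepsilon g_\varepsilon=Q+\Delta$ is proper and all joins
are focal for it. After normalization it tends to $Q$.
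\end{proof}

\subsection{The statements that must be rejected}

\begin{theorem}\label{t:upper}
Suppose that an admissible notion accepts $X\ind Y\mid Z$ in a belief function
with non-zero defect. Then it accepts $U\ind V$ in a probabilistic belief function
on two variables with values $\pm1$ for which $\mathrm E(U)=0$ and
$\mathrm E(U\cdot V)\neq0$. Consequently, every admissible notion satisfying
{\rm(A3)} is contained in Shenoy's notion.
\end{theorem}

\begin{proof}
Let $D_Q(A)\neq0$, and write the points of $A$ as $a=(x_a,y_a,z_a)$.

\emph{Step 1: reduction to graphs of functions.}
Attach a vacuous variable $N$ with frame $A$ and move it to the condition. Then
replace $X$ by a variable with frame $\Xi_X\cup\{*\}$, attached by the total
relation that allows the two values $x$ and $*$ at each $x$. Every focal set
$\Gamma$ is thereby replaced by
\[ \bigl(\Gamma\cup(\{*\}\times\Gamma\dn{YZ})\bigr)\times\Xi_N . \]
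Put
\begin{align*}
C&=\{(z_a,a):a\in A\}, & S&=\{(x_a,z_a,a):a\in A\},\\
S_*&=\{*\}\times C, & T&=\{(y_a,z_a,a):a\in A\}.
\end{align*}
The new commonalities of $S\bowtie T$, $S$, $T$ and $C$, taken in the appropriate
marginals, equal the old ones of $A$, $A\dn{XZ}$, $A\dn{YZ}$ and $A\dn{Z}$. The
new commonalities of $S_*\bowtie T$ and $S_*$ equal those of $T$ and $C$.

We now write $Q$ for the new belief function, $X$ for the new left side and $Z$
for $ZN$. Then $X\ind Y\mid Z$ holds in $Q$, and
\begin{equation}\label{e:defect}
D_Q(S\bowtie T)\neq0,\qquad D_Q(S_*\bowtie T)=0 .
\end{equation}
Each of $S,S_*,T$ has exactly one point over each point of $C$.

\emph{Step 2: creation of focal sets.}
Let $\mathcal D$ be the family of sets at which $Q\dn{Z}$ is non-zero. It is
closed under non-empty subsets, and $C\in\mathcal D$ by (\ref{e:defect}). Apply
Lemma \ref{l:mix} with $h$ the sum of all $[B]$, $B\subseteq\Xi_{YZ}$. Afterwards
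every subset of $\Xi_{YZ}$ with projection in $\mathcal D$ is focal for the
marginal on $YZ$. Apply the lemma again with $X$ and $Y$ exchanged, and with $h$
the sum of all $[B]$, $B\subseteq\Xi_{XZ}$. Call the result $Q$ again.

The statement $X\ind Y\mid Z$ still holds, $\mathcal D$ is unchanged, and the
defect has only been multiplied by a positive constant. In addition, every join
with projection in $\mathcal D$ is now focal.

\emph{Step 3: the first coin.}
For a non-empty set $R$, the valuation equal to $1$ at $R$ and to $0$ elsewhere is
$\chi_R=\sum_{B\subseteq R}(-1)^{|R\setminus B|}[B]$. Put
\[ \alpha=Q\dn{XZ}(S_*)>0,\qquad\beta=Q\dn{XZ}(S),\qquad
   \varphi=\alpha\chi_S-\beta\chi_{S_*}. \]
Let $\mathcal B$ consist of the non-empty subsets of $S$ and those of $S_*$. If
$B\in\mathcal B$, a non-empty subset of $B\up$ has at most one value of $X$ over
each value of $Z$. It is therefore a join with projection in $\mathcal D$, and so
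it is focal. Hence Lemma \ref{l:coin} applies on the left side. It attaches a
variable $U$ with $U\ind Y\mid Z$.

By (\ref{e:marg}), $(Q\varphi)\dn{Z}=(Q\dn{XZ}\varphi)\dn{Z}$ vanishes at every set
other than $C$, and its value at $C$ is $\alpha\beta-\beta\alpha=0$. So the
marginal on $UZ$ is the product of $Q\dn{Z}$ and a fair coin. By (A2) we have
$U\ind Z$, and contraction gives the unconditional statement
\[ U\ind YZ . \]
The marginal on $UYZ$ is $\frac12\sum_u(Q\dn{YZ}+\varepsilon u\omega)[U=u]$, where
$\omega=(Q\varphi)\dn{YZ}$.

The only set with projections $S$ and $T$ is $S\bowtie T$, and it has $|T|$
points. The same is true with $S_*$ in place of $S$. So (\ref{e:marg}) and
(\ref{e:defect}) give
\[ \omega(T)=\alpha\,Q(S\bowtie T)-\beta\,Q(S_*\bowtie T)
 =\alpha\,D_Q(S\bowtie T)-\beta\,D_Q(S_*\bowtie T)\neq0 . \]
The middle equality holds because $\alpha k(S)=\beta k(S_*)$.

\emph{Step 4: the second coin.}
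The focal sets of the marginal on $UYZ$ are all the sets $\{u\}\times B$ with
$B\dn{Z}\in\mathcal D$. Therefore Lemma \ref{l:coin} applies to the right side of
$U\ind YZ$, with the valuation $\chi_T$, the family of non-empty subsets of $T$,
and a small parameter $\eta>0$. It attaches a variable $V$ with $U\ind V$. The
marginal on $UV$ is probabilistic, and the pair $(u,v)$ has probability
\[ \tfrac14\,\tau\bigl((Q\dn{YZ}+\varepsilon u\omega)(1+\eta v\chi_T)\bigr). \]
The coin $U$ is still fair, and by (\ref{e:marg})
\[ \mathrm E(U\cdot V)=\varepsilon\eta\,\tau(\omega\chi_T)
   =\varepsilon\eta\,(-1)^{|T|-1}\omega(T)\neq0. \qedhere \]
\end{proof}

\subsection{The classification}

\begin{theorem}\label{t:main}
Exactly three notions of independence satisfy {\rm(A1)}, {\rm(A2)} and {\rm(A4)}:
Shenoy's notion, the join notion and the trivial notion. Shenoy's notion is the
only one that satisfies {\rm(A1)--(A4)}.
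\end{theorem}

\begin{proof}
The properties of the three notions were checked in section 4. Let $\ind$ be
admissible and closed. By Theorems \ref{t:rich} and \ref{t:dense} it contains
Shenoy's notion. Assume that it is strictly larger.

Call a belief function on $W$ \emph{self-independent} if $W\ind W'$ holds when an
exact copy $W'$ of $W$ is adjoined. This property passes to products on disjoint
variables by Lemma \ref{l:prod}, to images under functions by attachment, and to
limits by (A4). If the marginal on $W$ of some belief function is
self-independent, then $W\ind R$ holds for every set $R$ of other variables.
Indeed, $W\ind R\mid W'$ by (A2), and $W'$ can be eliminated.

\emph{Step 1. Every probabilistic belief function is self-independent.}

We use repetition, as in Maurer's protocol for key agreement \cite{Maurer}. Take
$n$ independent copies $(U_i,V_i)$ of the pair given by Theorem \ref{t:upper}, and
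let $\rho=\mathrm E(U\cdot V)$. By Lemma \ref{l:prod},
$U_1\ldots U_n\ind V_1\ldots V_n$. Attach $W_i=U_1\cdot U_i$ for $i\ge2$, and let
$W$ be the set of these variables. Then $U_1\ind V_1\ldots V_n\mid W$. Since the
$U_i$ are fair, (A2) gives $U_1\ind W$. Hence $U_1\ind V_1\ldots V_nW$, and so
$U_1\ind U'$ for
\[ U'=\operatorname{sign}\Bigl(\rho\sum_{i\ge2}W_i\cdot V_i\Bigr),
   \qquad\operatorname{sign}0=1. \]
By the law of large numbers, $U'=U_1$ with probability tending to $1$. By (A4), a
fair coin is self-independent. Products, images and limits now give all
probability distributions.

\emph{Step 2. The notion contains the join notion.}

For a belief function $Q$ on $XYZ$, let $W$ be a variable whose values are the
focal sets of $Q$, and put
\begin{equation}\label{e:label}
\bar Q=\sum_A m_Q(A)\,[A]\,[W=A].
\end{equation}
The marginal of $\bar Q$ on $XYZ$ is $Q$, and its marginal on $W$ is
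probabilistic. So $W\ind XYZ$ by Step 1. If all focal sets of $Q$ are joins, then
$\bar Q$ is the product of $\sum_A m_Q(A)[A\dn{XZ}][W=A]$ and
$\sum_A[A\dn{YZ}][W=A]$. Hence $X\ind Y\mid ZW$ by (A2), and $W$ can be
eliminated.

Assume from now on that the notion is strictly larger than the join notion. We
show that it is trivial. Put $L=\{(0,0),(0,1),(1,0)\}$.

\emph{Step 3. For binary $U,V$, the statement $U\ind V$ holds in $[L]$.}

There is an accepted statement with a focal set $A$ that is not a join. Choose
$(x,y,z)\notin A$ with $(x,z)\in A\dn{XZ}$ and $(y,z)\in A\dn{YZ}$. Take the
product of $n$ copies on variables $X_iY_iZ_i$, and let $X,Y,Z$ now denote the
unions of the copies. Extend the product as in (\ref{e:label}). From
$X\ind Y\mid Z$ and $W\ind XYZ$, axiom (A1) gives $X\ind Y\mid ZW$.

The value of $W$ determines the focal set of each copy. Let $i$ be the first index
at which this set is $A$, if there is one. Attach $U$ on the left and $V$ on the
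right by the following total relations.
\begin{itemize}
\item The value $0$ is always allowed for both.
\item The value $U=1$ is allowed unless $i$ exists, $Z_i=z$ and $X_i\ne x$.
\item The value $V=1$ is allowed exactly when $i$ exists, $Z_i=z$ and $Y_i=y$.
\end{itemize}
We obtain $U\ind V\mid ZW$. Since $(x,z)\in A\dn{XZ}$, the marginal on $UZW$ is
the vacuous extension of the marginal on $ZW$. So $U\ind ZW$ by (A2), and
elimination gives $U\ind V$. Whenever $i$ exists, the focal set on $UV$ is $L$.
The probability of this event tends to $1$, and (A4) proves the claim.

\emph{Step 4. A vacuous binary variable is self-independent.}

Two copies of $[L]$ give $U_1U_2\ind V_1V_2$. Let $G$ be the indicator of
$U_1+U_2=1$, let $H$ be the indicator of $V_1+V_2=1$, and let $K=\min(G,H)$.
Attach these variables in turn and move them to the condition. Then attach
$U'=\min(K,U_1)$ and $V'=\min(K,V_2)$. We obtain $U'\ind V'\mid GHK$, and $U'=V'$
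throughout the single focal set.

If $K=1$ then $GH$ is constant, and if $K=0$ then $U'$ is constant. So
$U'\ind GH\mid K$ by (A2), and we eliminate $GH$. The focal set on $U'K$ is
$\{(0,0),(0,1),(1,1)\}$, which is $L$ with the values of $K$ exchanged. So
$U'\ind K$ by Step 3, and we eliminate $K$. Thus $U'\ind V'$ holds in
$[\{(0,0),(1,1)\}]$.

\emph{Step 5.} By products and images, every vacuous belief function is
self-independent. An arbitrary belief function on $X$ is an image of the product
of a probabilistic one and a vacuous one. To see this, let $W$ be the
probabilistic variable that names the random focal set, and let $N$ be vacuous
with frame $\Xi_X$. Put $X=N$ if $N$ lies in the set named by $W$, and let $X$ be
a fixed element of that set otherwise. Hence every belief function is
self-independent. So $X\ind YZ$ always holds, and by weak union the notion is
trivial.
\end{proof}

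\section{Discussion}

Several features of Shenoy's notion have been regarded as reasons to look for
another definition. The theorems show that these features follow from the axioms.
None of the four corollaries below uses closedness.

\begin{corollary}
Every admissible notion accepts a statement in a belief function that has no
corresponding proper factorization.
\end{corollary}

\begin{proof}
Approximate Example \ref{x:improper} by Theorem \ref{t:dense}, and apply Theorem
\ref{t:rich}.
\end{proof}

\begin{corollary}
No notion satisfying {\rm(A1)--(A3)} is consistent with marginalization.
\end{corollary}

\begin{proof}
Apply Theorem \ref{t:upper} to Example \ref{x:marg}.
\end{proof}

One may also try to define independence through Shafer's conditioning. Shafer
\cite{Shafer} calls $X$ and $Y$ \emph{cognitively independent} if
$Pl(A\times B)=Pl(A\up)\,Pl(B\up)$ for all $A\subseteq\Xi_X$ and
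$B\subseteq\Xi_Y$. Here $Pl(R)$ is the total mass of the focal sets that meet $R$.

\begin{corollary}
Cognitive independence is not the unconditional part of any admissible notion.
\end{corollary}

\begin{proof}
Such a notion would satisfy (A3). On $\{0,1\}^2$ give mass $3/18$ to each
singleton, $1/18$ to each of the two diagonals, and $4/18$ to the whole frame.
Every row and column has plausibility $2/3$ and every point has plausibility
$4/9$, so the variables are cognitively independent. But a diagonal is not a join.
This contradicts Theorem \ref{t:upper}.
\end{proof}

The remaining graphoid axiom is \emph{intersection}: $X\ind Y\mid WZ$ and
$X\ind W\mid YZ$ imply $X\ind YW\mid Z$. Shenoy proved it for his notion on
positive belief functions \cite[Theorem 3.5]{Shenoy}. Theorem 4 of \cite{Klopotek}
asserts that positivity can be weakened to diversity. That assertion is incorrect,
and no change of definition within (A1)--(A3) can restore it.

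\begin{corollary}
There is a diverse belief function on three binary variables in which intersection
fails for every notion satisfying {\rm(A1)--(A3)}.
\end{corollary}

\begin{proof}
Draw independent fair bits $e,b_0,b_1$, and take the focal set
\[ \{(x,y,w):\ x=b_y,\ w=y+e \bmod 2\}. \]
Every singleton has commonality $1/4$. The belief function is the product of its
marginal on $YW$ and the Cano conditional that makes $X$ a uniformly random
function of $Y$. So $X\ind W\mid Y$ by (A2). The function $w\mapsto b_{w+e}$ is
also uniformly random and independent of $e$, so $X\ind Y\mid W$. But for
$b_0\ne b_1$ the focal set is not a join for $(X,YW\mid\emptyset)$. By Theorem
\ref{t:upper}, $X\ind YW$ fails.
\end{proof}

K{\l}opotek also raises the question of making a belief function positive by
adding focal sets, and observes that adding the whole frame alone can destroy
independence. Theorem \ref{t:dense} settles this for one statement involving all
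the variables. All joins can be made focal by an arbitrarily small change that
preserves Shenoy's independence.

The semigraphoid axioms are known to be incomplete as rules of inference, already
in probability theory (see \cite{Studeny}). This does not conflict with Theorem
\ref{t:main}. Inference concerns statements about one belief function. Our proofs
apply the axioms to many belief functions, linked by common marginals, and use
auxiliary variables with large frames. The theorems make no claim about notions
defined only on a fixed frame or only for a subclass of belief functions.

The notion of Jirou\v{s}ek and Vejnarov\'a shows that uniqueness fails without
(A2), and the join notion shows that it fails without (A3). We have not decided
whether (A4) follows from (A1)--(A3). By Theorems \ref{t:rich} and \ref{t:upper},
two notions satisfying (A1)--(A3) can differ only on statements that hold in
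Shenoy's sense and for which some join has mass zero.

\section{Conclusions}

The following conclusions concern notions of independence that are defined for all
proper belief functions on finite frames and are determined by marginals.
\begin{enumerate}
\item The semigraphoid axioms and compatibility with Dempster's rule force every
Shenoy independence in which all joins are focal. These statements are dense among
Shenoy's, and some of them have no factorization with non-negative masses.
\item If the notion also agrees with probability, it accepts no statement that
Shenoy's notion rejects. In this sense Shenoy's notion cannot be widened.
\item Exactly three semigraphoid notions are compatible with Dempster's rule and
closed under limits. Shenoy's is the only one of them that agrees with
probability.
\item For semigraphoid notions compatible with Dempster's rule and with
probability, consistency with marginalization is impossible, and so is the
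intersection axiom for all diverse belief functions.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BSM}
Ben Yaghlane B., Smets P., Mellouli K.: Belief function independence: II. The
conditional case, {\it International Journal of Approximate Reasoning} 31, 31--75,
2002.

\bibitem{Cano}
Cano J., Delgado M., Moral S.: An axiomatic framework for propagating uncertainty
in directed acyclic networks, {\it International Journal of Approximate Reasoning}
8, 253--280, 1993.

\bibitem{Dawid}
Dawid A.P.: Conditional independence in statistical theory, {\it Journal of the
Royal Statistical Society, Series B} 41, 1--31, 1979.

\bibitem{Fagin}
Fagin R.: Multivalued dependencies and a new normal form for relational databases,
{\it ACM Transactions on Database Systems} 2, 262--278, 1977.

\bibitem{HH}
Harnik V., Harrington L.: Fundamentals of forking, {\it Annals of Pure and Applied
Logic} 26, 245--286, 1984.

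\bibitem{JV}
Jirou\v{s}ek R., Vejnarov\'a J.: Compositional models and conditional independence
in evidence theory, {\it International Journal of Approximate Reasoning} 52,
316--334, 2011.

\bibitem{Klopotek}
K{\l}opotek M.A.: On (anti)conditional independence in Dempster-Shafer theory,
arXiv:1707.04277.

\bibitem{KlopotekK}
K{\l}opotek M.A.: Non-destructive sample generation from conditional belief
functions, arXiv:2005.11963.

\bibitem{Maurer}
Maurer U.M.: Secret key agreement by public discussion from common information,
{\it IEEE Transactions on Information Theory} 39, 733--742, 1993.

\bibitem{PearlPaz}
Pearl J., Paz A.: Graphoids: a graph-based logic for reasoning about relevance
relations, in: {\it Advances in Artificial Intelligence II}, North-Holland,
357--363, 1987.

\bibitem{Shafer}
Shafer G.: {\it A Mathematical Theory of Evidence}, Princeton University Press,
1976.

\bibitem{Shenoy}
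Shenoy P.P.: Conditional independence in valuation-based systems, {\it
International Journal of Approximate Reasoning} 10, 203--234, 1994.

\bibitem{ShenoyShafer}
Shenoy P.P., Shafer G.: Axioms for probability and belief-function propagation,
in: {\it Uncertainty in Artificial Intelligence 4}, North-Holland, 169--198, 1990.

\bibitem{Studeny}
Studen\'y M.: Formal properties of conditional independence in different calculi
of AI, in: {\it Symbolic and Quantitative Approaches to Reasoning and
Uncertainty}, Lecture Notes in Computer Science 747, Springer, 341--348, 1993.

\end{thebibliography}
\end{document}
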